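# The number of Laplacian eigenfunctions that determine a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $m$ nonconstant Laplacian eigenfunctions map a closed Riemannian $n$-manifold onto a subset of $\mathbb R^m$. Spectral methods of shape registration compare manifolds by comparing these subsets. We show that, for generic metrics, the number of eigenfunctions needed has a threshold at $n(n+1)/2$. Above the threshold, the subset is a complete isometry invariant, with no knowledge of the eigenvalues and no bounds on the geometry. Below it, every generic metric has non-isometric deformations that fix the first $m$ eigenfunctions and eigenvalues. Thus four eigenfunctions distinguish generic surfaces, and two never determine one. The proofs rest on a theorem that the eigenfunctions of a generic metric satisfy no algebraic differential equations beyond the eigenvalue equations.

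## 1. Introduction

Throughout, $(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, and $\Delta=-\operatorname{div}\operatorname{grad}$. We write $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues and $\varphi_0,\varphi_1,\dots$ for an orthonormal basis of real eigenfunctions. The eigenfunction maps are
$$\Phi^m:M\to\mathbb R^m,\qquad x\mapsto(\varphi_1(x),\dots,\varphi_m(x)).$$

Bates [1] and Portegies [2] proved that $\Phi^m$ is an embedding once $m$ exceeds a constant depending on $n$ and on bounds for Ricci curvature, injectivity radius and volume. The motivation in [1] is shape registration, where two manifolds are matched by matching their images. An embedding separates the points of one manifold, but it need not separate different manifolds. We ask how large $m$ must be for the set $\Phi^m(M)$ to determine $(M,g)$.

The known reconstruction results for spectral embeddings use all eigenfunctions. This is the case for the spectral distances of Bérard, Besson and Gallot [3], for the global point signature [4], and for reconstruction from triple products [5]. The closest finite result we know is due to Bal and Uhlmann [6]. They recover a second order elliptic operator, up to gauge, from $n(n+3)/2$ solutions that satisfy a rank condition, which they arrange by choosing boundary values. In our problem the solutions cannot be chosen and the eigenvalues are unknown.

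The study of eigenfunctions of generic metrics goes back to Uhlenbeck [7]. Agrachev, Da Ponte, Lerario and Testa [8] recently showed, by the Nash–Moser method, that a single eigenfunction of a generic metric can be perturbed freely by changing the metric. Privat and Sigalotti [9] ruled out linear relations among the squares of the eigenfunctions of a generic domain. We need to rule out all algebraic relations among several eigenfunctions and their derivatives.

We now define our class of metrics. Fix a countable atlas of $M$, and let $a=(a^{jk})$ denote the inverse metric in a chart. We call $g$ *generic* if the following hold.

- **(G1)** For any two distinct points and charts containing them, the Taylor coefficients of the $a^{jk}$, $j\le k$, at the two points form a family that is algebraically independent over $\mathbb Q$ after finitely many members are deleted.
- **(G2)** All eigenvalues of $\Delta$ are simple.

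These metrics form a residual set in the $C^\infty$ topology (Lemma 1). Put
$$s:=n(n+1)/2 .$$

The equation $\Delta\varphi=\lambda\varphi$ expresses every derivative of $\varphi$ through the metric and the derivatives $\partial^\alpha\varphi$ with $\alpha_n\le1$. Our first result says that there are no further relations.

**Theorem 1.** *Let $g$ be generic and $U\subseteq M$ open and connected. Let $\varphi_1,\dots,\varphi_m$ be any linearly independent solutions of $\Delta\varphi_i=\lambda_i\varphi_i$ on $U$, with constants $\lambda_i>0$. At every point of $U$, the Taylor series of the functions*
$$\partial^\alpha a^{jk}\quad(j\le k,\ \alpha\text{ arbitrary}),\qquad \partial^\alpha\varphi_i\quad(\alpha_n\le1)\tag{1}$$
*are algebraically independent over $\mathbb R$.*

From this we obtain a local rigidity theorem, in which nothing is assumed about the second metric.

**Theorem 2.** *In the setting of Theorem 1, let $m\ge s+1$. Let $g'$ be any smooth metric on $U$ such that $\Delta_{g'}\varphi_i=\lambda_i'\varphi_i$ for some constants $\lambda_i'>0$. Then $g'=(\lambda_1/\lambda_1')\,g$.*

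The next two theorems are the main results.

**Theorem 3 (Rigidity above the threshold).** *Let $g$ be generic and $m\ge s+1$. Let $(M',g')$ be any closed, connected Riemannian $n$-manifold with an eigenfunction map $\Psi^m$ such that*
$$\Psi^m(M')=\Phi^m(M).$$
*Then there is a Riemannian covering $\pi:(M',cg')\to(M,g)$ with $\Psi^m=\Phi^m\circ\pi$, where $c=(\deg\pi)^{2/n}$. If $g'$ is generic, or $\Psi^m$ is injective, or $M$ is simply connected, then $\pi$ is an isometry from $(M',g')$ to $(M,g)$.*

**Theorem 4 (Flexibility below the threshold).** *Let $g$ be generic and $m\le s-1$. Let $U\subseteq M$ be open and nonempty, and let $N\in\mathbb N$. There is a smooth family of pairwise non-isometric metrics $g_t$, for $t$ near $0$ in $\mathbb R^N$, with $g_0=g$ and $g_t=g$ outside $U$. All $g_t$ have the same volume, the same eigenvalues $\lambda_1,\dots,\lambda_m$, and the same map $\Phi^m$.*

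The one remaining value, $m=s$, is not decided here; see Remark 2.

Some of our tools have well-known sources. Counting jets to exclude special structures for generic metrics is an established method; see Kruglikov and Matveev [10] for polynomial integrals of geodesic flows. Kähler differentials were brought into differential algebra by Johnson [11]. The plan of the proof of Theorem 4, to invert an underdetermined operator by a differential operator and then apply Nash–Moser, is due to Gromov [12, §2.3.8].

### 1.1. Consequences for shape registration

Proposition 1 of [1] shows that, for isometric manifolds and large $m$, closest point matching gives an isometry for some choice of bases. Theorem 3 supplies the converse, that an exact match of the images certifies an isometry. It is also observed in [1] that the search over bases grows at least like $2^m$, and that the embedding dimension is unbounded in each dimension $n$. For generic manifolds, Theorem 3 and (G2) bound the search in terms of $n$ alone.

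**Corollary 1.** *Two generic closed, connected $n$-manifolds are isometric if and only if their images in $\mathbb R^{s+1}$ coincide after one of the $2^{s+1}$ changes of sign of the coordinates.*

For surfaces this means sixteen comparisons in $\mathbb R^4$, whatever the genus or the curvature. These are statements about exact equality, and we prove no stability estimate.

### 1.2. Examples: flat tori and stretched tori

Genericity cannot be replaced by geometric bounds. All constant metrics of volume one on $\mathbb R^n/\mathbb Z^n$ have the eigenfunctions $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. Take one for which distinct pairs $\pm k$ give distinct eigenvalues. For each $m$, all sufficiently close constant metrics of volume one have the same map $\Phi^m$. So no finite $m$ distinguishes the flat tori in a class of the kind considered in [1].

The covering in Theorem 3 cannot be omitted either. Take the stretched torus of [1], with sides $\epsilon,\dots,\epsilon,1$, and its double cover along a short side. The eigenfunctions that are odd under the deck transformation have eigenvalues at least $\pi^2/\epsilon^2$. For small $\epsilon$ these all exceed $\lambda_m$, and this persists for nearby generic metrics. After rescaling the cover to the volume of the base, the two manifolds have the same image.

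## 2. Proof of Theorem 1

We first check that generic metrics are abundant. We use the following case of multijet transversality. Its proof is by local perturbations, so it applies to sections of a bundle.

**Theorem 5 (Thom–Mather; see [13, II.4.13]).** *Let $Z$ be a submanifold of codimension greater than $2n$ in the manifold of pairs of $k$-jets of metrics at distinct points of $M$. The metrics whose pairs of $k$-jets avoid $Z$ form a residual set.*

**Lemma 1.** *The generic metrics form a residual set.*

*Proof.* Condition (G2) is residual by [7]. For (G1), fix two charts and $k$. There are countably many algebraic sets of codimension greater than $2n$, defined over $\mathbb Q$, in the space of pairs of Taylor polynomials of degree $k$. Each is a finite union of submanifolds. By Theorem 5, a residual set of metrics avoids all of them, for all charts and all $k$.

For such a metric, the transcendence degree of the coefficients of order at most $k$ at two distinct points falls short of their number by at most $2n$. List all the coefficients by increasing order, and delete each one that is algebraic over its predecessors. At most $2n$ are deleted. ∎

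### 2.1. Derivations of the real numbers

Center a chart at a point of $U$, and replace every function by its Taylor series in $\mathcal O=\mathbb R[[x^1,\dots,x^n]]$. The series $\varphi_i$ are linearly independent. Indeed, if a combination vanishes to infinite order, so does its component for each eigenvalue, and that component vanishes on $U$ by strong unique continuation [14]. With summation over repeated indices,
$$\Delta=-a^{jk}\partial_j\partial_k+b^j\partial_j,\qquad b^j=-\partial_ka^{jk}+\tfrac12a^{jk}\partial_k\log\det a.\tag{2}$$

Let $K$ be the algebraic closure of the fraction field of $\mathcal O$. The derivations $\partial_j$ extend uniquely to $K$, and their field of constants is $\mathbb C$. The ring $D=K[\partial_1,\dots,\partial_n]$ is a Noetherian domain, so it has a skew field of fractions. Order and principal symbol, with $\partial_j\mapsto\xi_j$, extend multiplicatively to this skew field. Put
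$$p=a^{jk}\xi_j\xi_k,\qquad X=\frac{\partial p}{\partial\xi_j}\,\partial_j-(\partial_jp)\,\frac{\partial}{\partial\xi_j}.$$
Then $X$ is a derivation of $K[\xi]$ with $Xp=0$. The polynomial $p$ is irreducible if $n\ge3$, and has two non-proportional linear factors if $n=2$. In both cases $X$ preserves the ideal generated by each irreducible factor.

Let $\delta$ be any derivation of the field $\mathbb R$. Acting on coefficients, it defines a derivation of $\mathcal O$, and hence of $K$, that commutes with the $\partial_j$. A derivation can be prescribed arbitrarily on an algebraically independent set. So (G1) has the following consequence.

> As $\delta$ varies, $\delta a$ runs through a real subspace of finite codimension in $\mathcal O^s$.

Applying $\delta$ to the eigenvalue equations gives
$$(\Delta-\lambda_i)\,\delta\varphi_i+L_i\,\delta a=(\delta\lambda_i)\,\varphi_i,\tag{3}$$
where the row $L_i\in D^s$ is the linearization of $\Delta\varphi_i$ with respect to $a$. By (2), the scalar operator $\ell_i f:=L_i(fa)$ is
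$$\ell_if=\lambda_i\varphi_if+\tfrac{n-2}{2}\,a^{jk}\,\partial_j\varphi_i\,\partial_kf .$$
Up to a nonzero constant depending only on $n$, its principal symbol is
$$u_i:=X\varphi_i\quad(n\ge3),\qquad u_i:=\lambda_i\varphi_i\quad(n=2).$$

**Lemma 2.** *Let $R_0\in D^s$ be a row, and let $R_1,\dots,R_m\in D$. Suppose that $R_0\,\delta a+\sum R_i\,\delta\varphi_i$ stays in a fixed finite-dimensional real subspace of $K$ as $\delta$ varies. Then*
$$R_0=\sum_iR_i(\Delta-\lambda_i)^{-1}L_i.\tag{4}$$
*If $R_1,\dots,R_m$ have order at most $r$, and $r_i$ are their symbols of order $r$, then*
$$\sum_ir_i\,X^Nu_i\equiv0\pmod p\qquad(N\ge0).\tag{5}$$

*Proof.* Choose $C\ne0$ and $C_i$ in $D$ with $CR_i=C_i(\Delta-\lambda_i)$. By (3), the row $CR_0-\sum C_iL_i$ maps all the $\delta a$ into a finite-dimensional space. Hence each of its entries has finite rank on $\mathcal O$.

A nonzero element of $D$ cannot have finite rank on $\mathcal O$. Commutators with the $x^j$ preserve finite rank, and some iterated commutator is multiplication by a nonzero element of $K$. So the row vanishes, which is (4).

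Define $\ell_{i,0}=\ell_i$ and
$$\ell_{i,N+1}=\ell_{i,N}\Delta-(\Delta-\lambda_i)\ell_{i,N}=[\ell_{i,N},\Delta]+\lambda_i\ell_{i,N}.$$
Each step raises the order by at most one and applies $X$ to the symbol. Put $T_N=\sum R_i(\Delta-\lambda_i)^{-1}\ell_{i,N}$. Then $T_0\in D$ by (4), and
$$T_{N+1}=T_N\Delta-\sum_i R_i\ell_{i,N}.$$
So every $T_N$ lies in $D$. Its symbol of order $r-2+N+\operatorname{ord}\ell_i$ is therefore a polynomial. That symbol is a nonzero constant times $p^{-1}\sum r_iX^Nu_i$. ∎

### 2.2. A Wronskian on the null cone

**Lemma 3.** *No irreducible factor of $p$ divides*
$$W_m:=\det\big(X^Nu_i\big)_{0\le N<m,\ 1\le i\le m}.$$

*Proof.* We use induction on $m$. The polynomial $W_1=u_1$ is nonzero, and its degree is smaller than that of any irreducible factor of $p$.

Let $m\ge2$, and suppose that an irreducible factor $q$ divides $W_m$. Choose $\eta\in K^n\setminus\{0\}$ with $q(\eta)=0$ and $W_{m-1}(\eta)\ne0$. We may take its coordinates algebraic over $\mathbb Q(a^{jk})$, since such points are Zariski dense in $\{q=0\}$. Then $\delta\eta$ is a fixed $K$-linear function of $\delta a$.

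The matrix $(X^Nu_i(\eta))$ has rank $m-1$. Its cofactors therefore have the form $e_Nc_i$, where
$$c_m=1,\qquad e_{m-1}=W_{m-1}(\eta)\ne0,\qquad\sum_ic_iX^Nu_i(\eta)=0\quad(N<m).\tag{6}$$
Put $\tilde c_i=c_i$ and $d=1$ if $n\ge3$. Put $\tilde c_i=\lambda_ic_i$ and $d=0$ if $n=2$. Applying $\delta$ to $W_m(\eta)=0$ gives a relation as in Lemma 2, with
$$R_iw=\tilde c_i\sum_Ne_N\,(X^{N+d}w)(\eta).$$
The terms containing $\delta\lambda_i$ lie in a fixed finite-dimensional space. The symbols are
$$r_i=\tilde c_i\,e_{m-1}\,(2a^{jk}\eta_j\xi_k)^{m-1+d}.$$

Let $q'$ be an irreducible factor of $p$ that does not divide $a^{jk}\eta_j\xi_k$. If $n\ge3$, then $q'=p$. If $n=2$, this linear form vanishes at $\eta$, so it is a multiple of $q$, and we take $q'=p/q$. By (5),
$$\sum_i\tilde c_iX^Nu_i\equiv0\pmod{q'}\qquad(N\ge0).\tag{7}$$
Apply $X$ to the $N$th congruence and subtract the next one. Since $\tilde c_m$ is constant, we get
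$$\sum_{i<m}(X\tilde c_i)\,X^Nu_i\equiv0\pmod{q'}\qquad(0\le N\le m-2).$$
By the induction hypothesis, $q'$ divides each $Xc_i$.

If $n=2$, then (6) and homogeneity also give $\sum c_iX^Nu_i\equiv0\pmod q$ for $N<m$. The same argument then shows that $q$ divides $Xc_i$.

In every dimension, then, the linear form $Xc_i=2a^{jk}\xi_j\partial_kc_i$ is divisible by $p$. So it is zero, and $c_i\in\mathbb C$. Now take $N=0$ in (7). For $n=2$ it is a nontrivial linear relation among the $\varphi_i$. For $n\ge3$ it says that $\sum c_i\varphi_i$ is constant, and applying $\Delta$ gives such a relation. Both are impossible. ∎

### 2.3. Final steps

*Proof of Theorem 1.* Suppose that a nonzero real polynomial $F$ vanishes on the series (1), and take $F$ of least degree. Applying $\delta$ gives a relation as in Lemma 2, because the terms in which $\delta$ falls on the coefficients of $F$ lie in the span of the monomials of $F$. The coefficients of $R_0,\dots,R_m$ are the partial derivatives of $F$, evaluated on (1).

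Suppose that $R_1,\dots,R_m$ are not all zero, and let $r$ be their largest order. By (5) and Lemma 3, $p$ divides every $r_i$. But $r_i$ has degree at most one in $\xi_n$, and $p$ has degree two. So every $r_i$ is zero, a contradiction.

Hence $R_1=\dots=R_m=0$, and $R_0=0$ by (4). All partial derivatives of $F$ thus vanish on (1). By minimality $F$ is constant, which is absurd. ∎

## 3. Proof of Theorem 2

The idea is to count Cauchy data. By Theorem 1, the $m$ eigenfunctions carry $m$ independent sets of data along the null cone of $g$. We show that a second metric with a different null cone leaves room for only $s$.

We keep the notation of Section 2. Write $\varphi$ for the column $(\varphi_1,\dots,\varphi_m)$, put $\Lambda=\operatorname{diag}(\lambda_i)$, and use primes for the objects attached to $g'$. Let $\mathbb F_g\subset K$ be the field generated over $\mathbb R$ by all $\partial^\alpha a^{jk}$. For a symmetric matrix $h$ and a vector $\beta$, put
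$$J(h,\beta)=-h^{jk}\partial_j\partial_k\varphi+\beta^j\partial_j\varphi .$$
Thus $J$ is an $m\times(s+n)$ matrix, and $J(a,b)=\Lambda\varphi$.

**Lemma 4.** *For every $m$, the entries of $J$ are algebraically independent over $\mathbb F_g$.*

*Proof.* Since $\lambda_i\neq0$, the field they generate over $\mathbb F_g$ contains $\varphi$. So it contains the $m(s+n)$ independent series $\partial^\alpha\varphi_i$ with $|\alpha|\le2$ and $\alpha_n\le1$. ∎

The count is made precise by the multiplicity of a $D$-module.

**Theorem 6 (see [15, Appendix D]).** *Let $q\in K[\xi]$ be irreducible and homogeneous, and let $\mathcal N$ be a finitely generated left $D$-module with a good filtration. The length $\operatorname{mult}_q\mathcal N\le\infty$ of the localization $(\operatorname{gr}\mathcal N)_{(q)}$ does not depend on the filtration, and it is additive in short exact sequences.*

*Proof of Theorem 2.* It suffices to prove equality of Taylor series at each point, and we may take $m=s+1$.

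*Step 1: the metrics are conformal.* Suppose that $a'$ is not proportional to $a$. Then some irreducible factor $q$ of $p$ does not divide $p'$.

The space of Kähler differentials $\Omega_{K/\mathbb F_g}$ is a left $D$-module, on which $\partial_j$ commutes with $d$. Put
$$w=d\varphi,\qquad h=da',\qquad\beta=db',$$
and let $\mathcal N$ be the submodule generated by their entries. We have $(\Delta-\lambda_i)w_i=0$. By Theorem 1, the $\partial^\alpha w_i$ with $\alpha_n\le1$ are linearly independent over $K$. So $\mathcal N$ contains $\bigoplus_iD/D(\Delta-\lambda_i)$, and
$$\operatorname{mult}_q\mathcal N\ge m=s+1.\tag{8}$$

Filter $\mathcal N$ by giving $w$ degree $-2$ and $h,\beta$ degree $0$. Apply $d$ to the two eigenvalue equations and to formula (2) for $b'$. In $\operatorname{gr}\mathcal N$ we obtain
$$p\,w=0,\qquad p'w=J(h,\beta),\qquad\Gamma h:=h\xi-\tfrac12\operatorname{tr}(a'^{-1}h)\,a'\xi=0.\tag{9}$$
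Let $\kappa$ be the fraction field of $K[\xi]/(q)$. We claim that, as linear maps over $\kappa$:

(i) $\Gamma$ has rank $n$;

(ii) $(h,\beta)\mapsto(\Gamma h,J(h,\beta))$ is injective.

Claim (i) holds because $\Gamma(v\otimes a'\xi+a'\xi\otimes v)=p'v$ for every vector $v$.

For (ii), let $k_0$ be the algebraic closure of $\mathbb F_g$ in $K$. We may take $q\in k_0[\xi]$. Let $\kappa_0\subset\kappa$ be the fraction field of $k_0[\xi]/(q)$. It is linearly disjoint from $K$ over $k_0$, so the entries of $J$ remain algebraically independent over $\kappa_0$. The space
$$S_\xi=\{(h,\beta):h\xi=0\}$$
has dimension $s$, is defined over $\kappa_0$, and does not contain $(a,b)$. Apply $J$ to a $\kappa_0$-basis of $S_\xi$ and to $(a,b)$. The result is an $m\times m$ matrix with algebraically independent entries and last column $\Lambda\varphi$. Replacing that column by $\Lambda'\varphi=J(a',b')$ multiplies its entries by nonzero constants, so the matrix stays invertible. Thus $J$ is injective on $S_\xi+\kappa\,(a',b')$. This space contains every $(h,\beta)$ with $\Gamma h=0$, which proves (ii).

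Now localize (9) at $(q)$, where $p'$ is a unit and $p$ generates the maximal ideal. The second relation eliminates $w$. By (i), the third relation eliminates $n$ of the remaining $s+n$ generators. By (ii) and Nakayama's lemma, the module is also generated by the entries of $J(h,\beta)$, and these are killed by $p$. So $(\operatorname{gr}\mathcal N)_{(q)}$ is a $\kappa$-vector space of dimension at most $s$. This contradicts (8).

*Step 2: the conformal factor is constant.* Write $a'=\tau a$. By (2),
$$\Lambda'\varphi=\tau\Lambda\varphi+\tfrac{n-2}{2}\,a^{jk}\,\partial_k\tau\,\partial_j\varphi .\tag{10}$$
The entries of $\varphi,\partial_1\varphi,\dots,\partial_n\varphi$ are algebraically independent, and $m\ge n+2$. If $\Lambda'$ were not a multiple of $\Lambda$, the columns $\Lambda'\varphi,\Lambda\varphi,\partial_1\varphi,\dots,\partial_n\varphi$ would be linearly independent over $K$, contrary to (10). So $\Lambda'=(\lambda_1'/\lambda_1)\Lambda$. The last $n+1$ of these columns are independent, and (10) gives $\tau=\lambda_1'/\lambda_1$. ∎

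## 4. Proof of Theorem 3

Neither eigenfunction map is assumed to be an embedding, so we must piece together the local isometries given by Theorem 2. We do this on the orthonormal frame bundle $FM$. The following lemma is an infinitesimal form of Sunada's theorem [16] that generic metrics have no local isometries.

**Lemma 5.** *If $g$ is generic and $e\ne e'$ in $FM$, then $\exp_e^*g$ and $\exp_{e'}^*g$ have different Taylor series at $0\in\mathbb R^n$. In particular, every isometry between open subsets of $M$ is the identity.*

*Proof.* Let $V_k$ be the affine space of $k$-jets of metrics in normal form, $\hat g_{jl}x^l=x^j$. Every $k$-jet of a metric is $\psi^*\hat g$, with $\hat g\in V_k$ and $\psi$ the $(k+1)$-jet of a diffeomorphism fixing $0$. The pair $(\hat g,\psi)$ is unique up to the choice of an orthonormal frame. So it has exactly $\dim O(n)$ more parameters than the $k$-jet.

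By (G1), the $k$-jet of $\exp_e^*g$ therefore has transcendence degree at least $\dim V_k-C$ over $\mathbb Q$, with $C$ independent of $k$. For frames at distinct points, the two $k$-jets together have transcendence degree at least $2\dim V_k-C$. Since $\dim V_k\to\infty$, they differ for large $k$.

Suppose instead that $e'=eT$ with $T\in O(n)$ and $T\ne I$. If the series agree, the $k$-jet lies in the affine subspace of $V_k$ fixed by $T$. This subspace is defined over the field generated by the $n^2$ entries of $T$, so its codimension must stay bounded. Now choose a linear form $l$ not fixed by $T$. The tensors
$$|x|^{2j}\,l(x)\big(|x|^2|dx|^2-(x\cdot dx)^2\big),\qquad j\ge0,$$
preserve the normal form when added to a metric, and are independent modulo $T$-invariant tensors. So the codimension is unbounded, a contradiction. ∎

*Proof of Theorem 3.* Write $\Phi=\Phi^m$ and $\Psi=\Psi^m$. Let $\Omega\subseteq M$ and $\Omega'\subseteq M'$ be the open sets where they have rank $n$. By Theorem 1, the Jacobian of $(\varphi_1,\dots,\varphi_n)$ has a nonzero Taylor series at every point of $M$. Hence the common image has positive $n$-dimensional Hausdorff measure. By the area formula, $\Omega'\ne\emptyset$ and the compact set $\Phi(M\setminus\Omega)$ has measure zero.

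*Step 1: local isometries.* Cover $\Omega$ by countably many closed discs $B_l$, each having a neighborhood that $\Phi$ embeds. Let $U'\subseteq\Omega'$ be a nonempty open set that $\Psi$ embeds. It is covered by the closed sets $\Psi^{-1}\Phi(B_l)$ and $\Psi^{-1}\Phi(M\setminus\Omega)$, and the last has no interior point in $U'$. By Baire's theorem, $\Psi$ maps some open disc of $U'$ into one $\Phi(B_l)$.

On that disc, $\Psi=\Phi\circ\alpha$ for a diffeomorphism $\alpha$ onto an open subset of $M$. Theorem 2 gives $\alpha^*g=cg'$, where $c=\lambda_1'/\lambda_1$. The union $W'$ of all such discs is dense in $\Omega'$. From now on we give $M'$ the metric $cg'$.

*Step 2: an embedding of the frame bundle.* For $e\in FM$, let $\theta_k(e)$ consist of the $k$-jets at $0$ of $\exp_e^*g$ and $\Phi\circ\exp_e$. Define $\theta_k'$ on $FM'$ in the same way.

Suppose that the velocity $\dot e$ of a curve $e_t$ at $e=e_0$ is killed by every $d\theta_k$. Let $Z=\frac{d}{dt}\big|_{0}\exp_e^{-1}\circ\exp_{e_t}$. Then $d(\Phi\circ\exp_e)Z$ vanishes to infinite order at $0$. Since the Jacobian does not, $Z$ vanishes to infinite order, and so $\dot e=0$.

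By compactness, $\theta_k$ is an immersion for large $k$. It then separates pairs of distinct frames in a fixed neighborhood of the diagonal. Lemma 5 and compactness handle the other pairs, so $\theta_k$ is an embedding for large $k$. We also take $k$ so large that the Jacobian has a nonzero $(k-1)$-jet at every point.

*Step 3: the covering.* The map $\theta_k'$ sends frames over $W'$ into the compact set $\theta_k(FM)$. The same then holds for frames over $\overline{\Omega'}$. So at each point of $\overline{\Omega'}$, some $n\times n$ minor of $d\Psi$ has a nonzero $(k-1)$-jet. These minors vanish identically on the open set $M'\setminus\overline{\Omega'}$, which is therefore also closed. Hence $\overline{\Omega'}=M'$.

Thus $\theta_k^{-1}\circ\theta_k':FM'\to FM$ is defined and smooth. Over $W'$ it is induced by the maps $\alpha$. By density it preserves fibers and descends to a smooth map $\pi:M'\to M$ with $\pi^*g=cg'$ and $\Phi\circ\pi=\Psi$. A local isometry of closed, connected manifolds is a covering. The $L^2$ normalization of the eigenfunctions gives $c^{n/2}=\deg\pi$.

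The degree is one if $\Psi$ is injective or $M$ is simply connected. If $g'$ is generic, it is one by Lemma 5 applied to $M'$. ∎

**Remark 1.** Apart from the value of $c$, the proof uses only that the components of the two maps are linearly independent nonconstant eigenfunctions. So any $s+1$ of them, with any nonzero weights, determine a generic manifold up to scale and covering. This includes truncated diffusion maps and global point signatures.

## 5. Proof of Theorem 4

We may assume that $m=s-1$. Note that $m\ge n$. Work in a chart centered at a point of $U$, and describe the metric by
$$y=(A,\rho),\qquad\rho=(\det a)^{-1/2},\qquad A=\rho a .$$
A pair $y$, with $A$ positive definite and $\rho>0$, comes from a metric having the eigenpairs $(\lambda_i,\varphi_i)$ exactly when
$$Py:=\partial_j(A^{jk}\partial_k\varphi)+\rho\Lambda\varphi=0,\qquad\det A=\rho^{\,n-2}.\tag{11}$$
For fixed $\varphi$ the first system is linear in $y$. We solve it by potentials, which leaves one nonlinear equation in two unknown functions. Put
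$$f(y)=\log\det A-(n-2)\log\rho .$$
Its differential $\nu$ and Hessian $H$, evaluated on a variation $(h,r)$ of $(A,\rho)$, are
$$\nu(h,r)=\frac{\operatorname{tr}(a^{-1}h)-(n-2)r}{\rho},\qquad H(h,r)=\frac{(n-2)r^2-\operatorname{tr}\big((a^{-1}h)^2\big)}{\rho^2}.$$

### 5.1. A right inverse for the linearization

Let $\mathbb F_\varphi\subset K$ be the field generated over $\mathbb R$ by all $\partial^\alpha\varphi$, and let $\mathbb F$ be generated by all $\partial^\alpha\varphi$ and $\partial^\alpha y$. Modulo the equations (11) and their derivatives, all these generators are expressed through the series (1) and $\rho$. Here $\rho^2=1/\det a$, and $\det a$ is not the square of a rational function. Theorem 1 therefore gives the following.

> $(\ast)$ A polynomial in the derivatives of $y$ and $\varphi$ vanishes in $\mathbb F$ if and only if, after multiplication by powers of $\rho$ and $A^{nn}$, it lies in the ideal generated by the equations (11) and their derivatives.

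The system $P$ has $m$ equations and $m+2$ unknowns. So it has two independent solutions over the skew field of fractions of $\mathbb F_\varphi[\partial]$. Clearing denominators on the right, we obtain an $(s+1)\times2$ matrix $\mathsf B$ of rank two over $\mathbb F_\varphi[\partial]$ with
$$P\mathsf B=0 .$$
Let $\mathsf B_\rho$ be its last row. By also clearing the denominators of $\partial_1^{-1}\varphi_i^2\mathsf B_\rho$, we arrange that
$$\varphi_i^2\,\mathsf B_\rho=\partial_1\circ\mathsf Z_i\qquad(0\le i\le m)\tag{12}$$
for some rows $\mathsf Z_i$ over $\mathbb F_\varphi[\partial]$. Finally, choose a nonzero column $\mathsf c$ over $\mathbb F[\partial]$ with $\nu\mathsf B\mathsf c=0$, and put $\mathsf C=\mathsf B\mathsf c$. Then
$$\mathsf C\ne0,\qquad P\mathsf C=0,\qquad\nu\mathsf C=0.$$

**Lemma 6.** *There is a column $\mathsf S$ over $\mathbb F[\partial]$ with $\nu\mathsf B\mathsf S=1$.*

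*Proof.* Suppose not. Taking formal adjoints, the two entries of $\mathsf B^*\nu^{\mathsf T}$ generate a proper left ideal $I$ of $\mathbb F[\partial]$. Let $\mathbb E$ be the fraction field of the symmetric algebra of the $\mathbb F$-vector space $\mathbb F[\partial]/I$. It is a differential field containing $\mathbb F$. The class $\mu\in\mathbb E$ of the operator $1$ is nonzero and satisfies $\mathsf B^*(\mu\nu^{\mathsf T})=0$.

Apply $d:\mathbb E\to\Omega_{\mathbb E/\mathbb F_\varphi}$, which kills the coefficients of $\mathsf B$. Regarding $H$ as a symmetric matrix, we get
$$\mathsf B^*(\nu^{\mathsf T}d\mu+\mu H\,dy)=0 .$$
Applying $\mathsf c^*$ removes the first term and leaves $\mathsf C^*\mu H\,dy=0$.

By $(\ast)$, the $\mathbb F[\partial]$-module $\Omega_{\mathbb F/\mathbb F_\varphi}$ is presented by the generators $dy$ and the relations $P\,dy=0$, $\nu\,dy=0$. In characteristic zero, its extension of scalars to $\mathbb E$ injects into $\Omega_{\mathbb E/\mathbb F_\varphi}$. So the row $\mathsf C^*\mu H$ is a left $\mathbb E[\partial]$-combination of $\nu$ and the rows of $P$. It follows that
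$$\mathsf C^*\mu H\,\mathsf C=0.\tag{13}$$

We show that the principal symbol of the left side is nonzero. Since $a(0)$ is positive definite, $\operatorname{tr}((a^{-1}h)^2)$ is a sum of squares in the formally real field $\operatorname{Frac}(\mathcal O)(\xi)$. It is nonzero for every nonzero symmetric $h$ over that field.

Let $n=2$. Then $H$ involves only the $A$-component. The $A$-component of $\mathsf C$ is nonzero, since otherwise $P\mathsf C=0$ forces $\mathsf C=0$. Its principal symbol $h$ has $\operatorname{tr}((a^{-1}h)^2)\ne0$, which contradicts (13).

Let $n\ge3$, and let $(h,r)\ne0$ be the principal symbol of $\mathsf C$, of order $k$. By (13), $H(h,r)=0$. The terms of order $k+1$ in $P\mathsf C=0$ give $h\xi=0$, because the columns $\partial_j\varphi$ are independent. So the operators $\partial_l\circ\mathsf C^{jl}$ have order at most $k$. Let $\beta^j$ be their symbols of order $k$. The terms of order $k$ in $P\mathsf C=0$ give
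$$J\big((-h,\beta)+r(a,b)\big)=0.\tag{14}$$

The triple $(h,\beta,r)$ lies in the space $E=\{h\xi=0,\ \nu(h,r)=0\}$, which has dimension $s$ and is defined over $\mathbb F_g(\xi)$. The argument of $J$ in (14) depends injectively on the triple, because $a\xi\ne0$. By Lemma 4, (14) is a system of $s-1$ linear equations on $E$ whose coefficients are algebraically independent over $\mathbb F_g(\xi)$. Its solutions form a line, and no nonzero quadratic form on $E$ defined over $\mathbb F_g(\xi)$ vanishes on that line.

But $\rho^2H$ is such a form. To see that it is nonzero on $E$, take $r=0$ and any $h\ne0$ with $h\xi=0$ and $\operatorname{tr}(a^{-1}h)=0$, which exists since $n\ge3$. This is a contradiction. ∎

### 5.2. Final steps

We use the Nash–Moser theorem with quadratic error.

**Theorem 7 (Hamilton [17, III.3.3.1]).** *Let $G(t,u)$ be a smooth tame map between tame Fréchet spaces, defined near $(0,0)$, with $G(0,0)=0$. Suppose there are smooth tame maps $V(t,u)v$, linear in $v$, and $R(t,u)\{v_1,v_2\}$, bilinear in $v_1,v_2$, such that*
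$$D_uG(t,u)\,V(t,u)v=v+R(t,u)\{G(t,u),v\}.$$
*Then there is a smooth map $t\mapsto u(t)$, defined near $0$, with $u(0)=0$ and $G(t,u(t))=0$.*

*Proof of Theorem 4.* Write the coefficients of $\mathsf B$ and $\mathsf Z_i$ as rational expressions in the derivatives of $\varphi$. Write those of $\mathsf c$ and $\mathsf S$ as rational expressions in the derivatives of $y$ and $\varphi$. The denominators have nonzero Taylor series.

We can therefore choose a closed coordinate ball $Q\subset U$, of less than half the volume of $M$, on which the denominators do not vanish, $\mathsf C\ne0$, and $d\varphi$ has rank $n$. By $(\ast)$, the identities $P\mathsf B=0$, (12), $\nu\mathsf C=0$ and $\nu\mathsf B\mathsf S=1$ hold on $Q$ as identities between smooth differential operators.

Let $C_0^\infty(Q)$ be the space of smooth functions vanishing to infinite order on $\partial Q$. It is tame, and nonlinear differential operators are smooth tame maps [17, II.1.3, II.2.2]. For small $u\in C_0^\infty(Q)^2$, put
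$$y(u)=y+\mathsf Bu,\qquad F(u)=f(y(u))\in C_0^\infty(Q).$$
Then $Py(u)=0$, and it remains to solve $F(u)=0$.

Let $\mathsf S(u)$ be obtained by evaluating the expressions for $\mathsf S$ on $y(u)$ and $\varphi$. The coefficients of $DF(u)\mathsf S(u)-1$ are rational expressions that vanish in $\mathbb F$, by Lemma 6. Apply $(\ast)$, using $Py(u)=0$ and $\det A-\rho^{n-2}=\rho^{n-2}(e^{f}-1)$. This gives
$$DF(u)\,\mathsf S(u)v=v+\mathsf R(u)\{F(u),v\},\tag{15}$$
where $\mathsf R(u)$ is a bilinear differential operator whose coefficients are smooth functions of the point and of a finite jet of $u$.

The kernel of $DF(0)$ contains every $\mathsf cv$, and $\mathsf B\mathsf c\ne0$. So we can choose $u_1,\dots,u_N$ in this kernel with the $\mathsf Bu_j$ linearly independent. Choose a linear map $\ell$ into $\mathbb R^N$, built from point evaluations, that sends the $\mathsf Bu_j$ to the standard basis. Put
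$$G(t,u)=\big(F(u),\ \ell(\mathsf Bu)-t\big),\qquad z_j(u)=u_j-\mathsf S(u)DF(u)u_j .$$
The vectors $\ell(\mathsf Bz_j(u))$ form a basis for small $u$. Define
$$V(u)(v,\tau)=\mathsf S(u)v+\sum_j\gamma_jz_j(u),$$
where the numbers $\gamma_j$ are determined by $\ell(\mathsf BV(u)(v,\tau))=\tau$. By (15),
$$DF(u)z_j(u)=-\mathsf R(u)\{F(u),DF(u)u_j\}.$$
Together with (15), this shows that $V$ satisfies the hypothesis of Theorem 7. We obtain $u(t)$ with $F(u(t))=0$ and $\ell(\mathsf Bu(t))=t$.

The pair $y(u(t))$ defines a smooth metric $g_t$ that equals $g$ outside $Q$ and satisfies $\Delta_{g_t}\varphi_i=\lambda_i\varphi_i$ for $i\le m$. By (12), the volume and the $L^2$ norms of the $\varphi_i$ are unchanged. By (G2) and the continuity of eigenvalues, $\lambda_1,\dots,\lambda_m$ remain the first $m$ positive eigenvalues for small $t$. So $\Phi^m$ is an eigenfunction map of every $g_t$.

Finally, let $\psi:(M,g_t)\to(M,g_{t'})$ be an isometry. Since $Q$ has less than half the volume, $\psi$ maps some nonempty open subset of $M\setminus Q$ into $M\setminus Q$. There $\psi$ is the identity, by Lemma 5. Unique continuation for $\varphi_i\circ\psi-\varphi_i$ then gives $\Phi^m\circ\psi=\Phi^m$.

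It follows that $\psi$ is the identity near each of its fixed points. In $Q$ this holds because $\Phi^m$ is locally injective, and outside $Q$ it holds by Lemma 5. The fixed point set is thus nonempty, open and closed, so $\psi$ is the identity. Hence $g_t=g_{t'}$, and applying $\ell$ gives $t=t'$. ∎

**Remark 2.** The argument of Section 3 cannot be extended to $m=s$. In that case (14) with $\xi=dx^n$ is an invertible square system at the points of a dense open set. Near such a point, the determinant condition and the components of $Py=0$ normal to $d\varphi$ determine $y$ from the $n$ entries $A^{jn}$. The other $n$ components form a Cauchy–Kovalevskaya system for these entries. So the formal metrics sharing $s$ eigenfunctions with $g$ depend on $n$ arbitrary series in $n-1$ variables. We do not know whether $s$ eigenfunctions determine a generic closed manifold for global reasons.

## References

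[1] J. Bates, The embedding dimension of Laplacian eigenfunction maps, Appl. Comput. Harmon. Anal. 37 (2014) 516–530; arXiv:1605.01643.

[2] J. W. Portegies, Embeddings of Riemannian manifolds with heat kernels and eigenfunctions, Comm. Pure Appl. Math. 69 (2016) 478–518.

[3] P. Bérard, G. Besson, S. Gallot, Embedding Riemannian manifolds by their heat kernel, Geom. Funct. Anal. 4 (1994) 373–398.

[4] R. M. Rustamov, Laplace–Beltrami eigenfunctions for deformation invariant shape representation, in: Symp. Geom. Process., 2007, pp. 225–233.

[5] C. Schildkraut, R. Speciel, An inverse problem on eigenfunction triple products, arXiv:2609.16399.

[6] G. Bal, G. Uhlmann, Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions, Comm. Pure Appl. Math. 66 (2013) 1629–1652.

[7] K. Uhlenbeck, Generic properties of eigenfunctions, Amer. J. Math. 98 (1976) 1059–1078.

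[8] A. Agrachev, N. Da Ponte, A. Lerario, M. Testa, Flexibility of Laplace–Beltrami eigenfunctions under metric variation, arXiv:2611.03568.

[9] Y. Privat, M. Sigalotti, The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent, ESAIM Control Optim. Calc. Var. 16 (2010) 794–805.

[10] B. Kruglikov, V. S. Matveev, The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta, Nonlinearity 29 (2016) 1755–1768.

[11] J. Johnson, Kähler differentials and differential algebra, Ann. of Math. 89 (1969) 92–98.

[12] M. Gromov, Partial Differential Relations, Springer, 1986.

[13] M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.

[14] N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, J. Math. Pures Appl. 36 (1957) 235–249.

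[15] R. Hotta, K. Takeuchi, T. Tanisaki, D-Modules, Perverse Sheaves, and Representation Theory, Birkhäuser, 2008.

[16] T. Sunada, Riemannian coverings and isospectral manifolds, Ann. of Math. 121 (1985) 169–186.

[17] R. S. Hamilton, The inverse function theorem of Nash and Moser, Bull. Amer. Math. Soc. 7 (1982) 65–222.
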